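# A Short Proof and the Range of Validity of a Regret Bound for the Distributed Online Newton Step Algorithm

Claude

*Autonomous unpublished manuscript*

Chu (2022) stated a regret bound for a distributed online Newton step algorithm. The bound involves two constants $m$ and $M$ that enclose the eigenvalues of the preconditioning matrices. We prove it in a few lines, with all its coefficients unchanged, whenever $m^2\le n^3L^2M$, where $n$ is the dimension and $L$ the Lipschitz constant. This condition is automatic if the regularization parameter is at most $n^3L^2$ or the horizon is long enough, and an explicit choice of $m$ meets it in every instance. A two-agent example shows that the bound is false without such a condition, and that the algorithm can have linear regret. A modified averaging step restores logarithmic total regret.

## 1. Introduction

In distributed online optimization, agents make decisions before their losses are revealed and communicate only with their neighbors. For a single agent with exp-concave losses, the online Newton step has logarithmic regret [2]. Chu [1] combined this method with averaging of the agents' decisions. The main result of that paper, [1, Theorem 1], bounds the regret of each agent. Its argument has seven lemmas, which involve exp-concavity, matrix projections, a log-determinant potential, Schweitzer's inequality and a consensus estimate.

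The theorem calls $m$ and $M$ "constants" without specifying them, and its proof uses them as lower and upper bounds on eigenvalues. Whether the theorem is true depends on how they are chosen. The contributions of this article are the following.

(i) We prove the inequality of [1, Theorem 1] for every instance, horizon and regularization parameter $\epsilon$, with any valid $M$ and an explicit valid $m$. If $\epsilon\le n^3L^2$, or if the horizon is long enough, we prove it for all valid $m$ and $M$, including the tightest ones. The proof uses one trace computation and scalar inequalities. It shows that the bound, although written with logarithms, is at least the worst-case regret allowed by the Lipschitz condition.

(ii) We do not prove the two stronger readings of the theorem, because they are false. The inequality can fail for the tightest $m$ and $M$ when $\epsilon$ is large. For every $\epsilon$, it can also fail if the constants must be independent of the horizon. In particular, the sublinear regret inferred in [1] does not hold.

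(iii) We obtain logarithmic total regret for a modified algorithm.

Section 2 reviews earlier work, and Sections 3 and 4 describe the problem and the algorithm. Section 5 proves the bound. Section 6 gives the counterexample and the modification, and Section 7 concludes.

## 2. Related Work

First-order distributed online methods were analyzed by Yan et al. [3] and Hosseini et al. [4]. The online Newton step and its potential analysis are due to Hazan, Agarwal and Kale [2]. We know of no other proof, and no correction, of the theorem in [1].

Chen, Karimi, Zhao and Li [5] showed by a two-agent example that decentralized Adam can converge to a wrong point, because different adaptive step sizes reweight the local losses. Chen, Li and Li [6] found the same effect for local AMSGrad. Our counterexample applies their mechanism to the algorithm of [1].

Xie, Zhang and Guo [7] proved logarithmic accumulated regret for distributed least squares under the covariance intersection rule, which averages the matrices and uses them to weight the estimates. Our modified algorithm and its analysis combine their approach with that of [2].

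Qiu, Zhang and Wan [8] recently obtained $O(\log^2T)$ regret for another decentralized Newton method, based on blocking and accelerated gossip. They evaluate each agent on the losses of the whole network, a more demanding task than the one in [1]. Their result does not apply to the algorithm considered here.

## 3. Preliminaries

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$ for a positive definite matrix $A$. The inequality $\ln u\le u-1$ will be used in the form

$$\ln\frac ab\ge\frac{a-b}{a}\qquad(a,b>0).\tag{1}$$

### 3.2. Distributed Online Optimization Problem

As in [1], $n$ denotes both the dimension and the number of agents. In round $t$, agent $i\in V=\{1,\dots,n\}$ chooses $x_i(t)\in\mathcal X\subset\mathbb R^n$ and pays $f_{t,i}(x_i(t))$. The assumptions are those of [1], with $D,L,\alpha>0$:

(i) $\mathcal X$ is convex and compact, with diameter at most $D$.

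(ii) Each $f_{t,i}$ is strictly convex and twice continuously differentiable. On $\mathcal X$ it is $L$-Lipschitz, with $\|\nabla f_{t,i}\|\le L$.

(iii) Each $\exp(-\alpha f_{t,i})$ is concave on $\mathcal X$.

The agents communicate through a symmetric doubly stochastic matrix $P=(p_{ij})$ with $\eta=\max_{i,j}p_{ij}<1$. Since the rows sum to one, $n\ge2$. The regret of agent $i$ is

$$R_{T,i}(x^*)=\sum_{t=1}^T\bigl(f_{t,i}(x_i(t))-f_{t,i}(x^*)\bigr).$$

In [1], $x^*$ minimizes the sum of the agents' losses. Our upper bounds hold for every $x^*\in\mathcal X$.

## 4. Distributed Online Newton Step Algorithm

### 4.1. Algorithm

**Algorithm 1** (see [1]). Fix $\epsilon>0$ and points $x_i(1)\in\mathcal X$, and let $\beta=\frac12\min\{1/(4LD),\alpha\}$. In round $t$, agent $i$ computes

$$\begin{aligned}
g_i(t)&=\nabla f_{t,i}(x_i(t)),\\
H_i(t)&=\epsilon I+\sum_{r=1}^t g_i(r)g_i(r)^\top,\\
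z_i(t+1)&=\sum_{j=1}^n p_{ij}x_j(t)-\frac1\beta H_i(t)^{-1}g_i(t),\\
x_i(t+1)&=\arg\min_{x\in\mathcal X}\|x-z_i(t+1)\|_{H_i(t)}^2 .
\end{aligned}$$

### 4.2. Algorithm Analysis

Fix an agent $i$ and a horizon $T$. We call positive numbers $m,M,\widehat L$ *admissible* if

$$mI\preceq H_i(t)\preceq MI,\qquad \widehat L^2\le\frac1t\sum_{r=1}^t\|g_i(r)\|^2\qquad(1\le t\le T).\tag{2}$$

The first requirement is the meaning given to $m$ and $M$ in [1, Appendix A]. The second is printed in [1] without the square on $\widehat L$, apparently a misprint. Remark 1 covers the printed version.

Taking the trace of $H_i(T)$ gives

$$T\widehat L^2+\epsilon\le\sum_{t=1}^T\|g_i(t)\|^2+n\epsilon=\operatorname{tr}H_i(T)\le nM.\tag{3}$$

Thus, for fixed $\widehat L$, the number $M$ grows at least linearly in $T$. This observation drives the proof.

## 5. Convergence Analysis

The coefficients in [1, Theorem 1 and Lemma 7] are

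$$C_1=\beta\eta^2n^2D^2\left(\frac{(1-2\ln\eta)L^2}{(\ln\eta)^2}-\frac1{\ln\eta}\right),$$

$$C_2=\frac{n^3DL(M+m)^2\eta}{Mm\epsilon(1-\eta)^2},\qquad C_3=\frac{n^4L^2(M+m)^4}{8\beta M^2m^2(1-\eta)^2\widehat L^2}.$$

All three are positive, since $0<\eta<1$.

**Theorem 1.** *Run Algorithm 1, and let $i\in V$, $T\ge1$ and $x^*\in\mathcal X$. If $m,M,\widehat L$ are admissible and*

$$m^2\le n^3L^2M,\tag{4}$$

*then*

$$R_{T,i}(x^*)\le\frac{\epsilon D^2\beta}{2}+\frac n{2\beta}\ln\left(\frac{TL^2}{\epsilon}+1\right)+C_1+C_2+C_3\ln\frac{T\widehat L^2+\epsilon}{\widehat L^2+\epsilon}.\tag{5}$$

Inequality (5) is the inequality of [1, Theorem 1]. To see when (4) holds, note that $\epsilon$ is an eigenvalue of $H_i(1)$ because $n\ge2$. Hence $m\le\epsilon\le M$, and (4) is satisfied in each of the following cases.

(a) *All admissible constants, if $\epsilon\le n^3L^2$.* Indeed, $m^2\le\epsilon M\le n^3L^2M$.

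(b) *All admissible constants, if $T\ge\epsilon^2/(nL\widehat L)^2$.* By (3), $m^2\le\epsilon^2\le n^2L^2T\widehat L^2\le n^3L^2M$.

(c) *Every $\epsilon$ and $T$, with $m=\min\{\epsilon,L\sqrt{n^3\epsilon}\}$ and any admissible $M,\widehat L$.* This $m$ is admissible since $H_i(t)\succeq\epsilon I$, and $m^2\le n^3L^2\epsilon\le n^3L^2M$.

*Proof of Theorem 1.* Each round contributes at most $LD$ to the regret. We show that the first two terms of (5) cover one round and that the last term covers the other $T-1$. Recall that $8\beta LD\le1$.

Put $s=L^2+\epsilon$. By $n\ge2$ and (1), the second term of (5) is at least $\beta^{-1}\ln(s/\epsilon)\ge L^2/(\beta s)$. By the arithmetic–geometric mean inequality, the first two terms therefore sum to at least

$$\frac{\beta D^2s}{2}+\frac{L^2}{\beta s}-\frac{\beta L^2D^2}{2}\ge\sqrt2\,LD-\frac{LD}{16}\ge LD.$$

For the last term, use $M+m\ge M$, $1-\eta\le1$ and $1/(8\beta)\ge LD$ in $C_3$, and apply (1) and (3) to the logarithm:

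$$C_3\ln\frac{T\widehat L^2+\epsilon}{\widehat L^2+\epsilon}\ge LD\,\frac{n^4L^2M^2}{m^2\widehat L^2}\cdot\frac{(T-1)\widehat L^2}{nM}=\frac{n^3L^2M}{m^2}\,(T-1)LD.$$

By (4), this is at least $(T-1)LD$. Since $C_1,C_2>0$, the right side of (5) is at least $TLD\ge R_{T,i}(x^*)$. □

**Remark 1.** Suppose that the hypothesis on $\widehat L$ is taken as printed, $\widehat L\le t^{-1}\sum_{r\le t}\|g_i(r)\|^2$. If $\widehat L\le1$, it implies the version in (2), and nothing changes. If $\widehat L>1$, it gives $T\widehat L^2+\epsilon\le\widehat L\,nM$. The same proof then yields (5) whenever $\widehat Lm^2\le n^3L^2M$. This holds in every instance for $m=\min\{\epsilon,L(n^3\epsilon/\widehat L)^{1/2}\}$.

## 6. Numerical Example

### 6.1. Performance of the Algorithm

The following instance can be analyzed without simulation. Let $n=2$, $p_{ij}=1/2$ and $e=(1,0)^\top$, and take

$$\mathcal X=\{x:\|x-e/2\|\le1/2\},\qquad f_{t,1}(x)=\tfrac12\|x+11e\|^2,\qquad f_{t,2}(x)=\tfrac12\|x-2e\|^2 .$$

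Then $D=1$ and $L=12$. For either loss $f$, the Hessian of $\exp(-\alpha f)$ is $\alpha\exp(-\alpha f)(\alpha\nabla f\nabla f^\top-I)$. So the assumptions hold with $\alpha=1/144$, which gives $\beta=1/288$.

Since $e^\top x\ge0$ on $\mathcal X$, the point $x^*=0$ minimizes both $f_{t,1}$ and $f_{t,1}+f_{t,2}$ in every round. Both agents start at $x^*$. The value $\widehat L=1$ satisfies either version of the hypothesis on $\widehat L$.

**Theorem 2.** *On this instance, Algorithm 1 has the following properties.*

*(i) Let $\epsilon>0$ and $N=\lceil\max\{\epsilon,288\}\rceil$. For all $T$,*

$$R_{T,1}(x^*)\ge7(T-2N),\qquad R_{T,1}(x^*)+R_{T,2}(x^*)\ge5T-14N.$$

*Hence no positive constants $m,M,\widehat L$ independent of $T$ make (5) true for all $T$.*

*(ii) Let $\epsilon=N\ge10^{13}$ be an integer and let $T=3N$. Then (5) fails for agent 1 whenever $\widehat L>0$, $0<m\le M\le433N$ and*

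$$m^2\ge10^7\,n^3L^2M.\tag{6}$$

*This includes the case where $m$ and $M$ are the extreme eigenvalues of $H_1(t)$, either for one $t\le T$ or over all $t\le T$. It also includes admissible constants with equality in (6), so (4) cannot be relaxed by a factor of $10^7$.*

*Proof.* (i) If all iterates so far are multiples of $e$, then $H_i(t)$ is diagonal and $z_i(t+1)$ is a multiple of $e$. Setting the second coordinate of a point of $\mathcal X$ to zero keeps it in $\mathcal X$ and does not increase its $H_i(t)$-distance to $z_i(t+1)$. The projection therefore acts on the first coordinate by $\pi(s)=\min\{1,\max\{0,s\}\}$.

By induction, $x_1(t)=u_te$ and $x_2(t)=v_te$ with $u_t,v_t\in[0,1]$, and

$$u_{t+1}=\pi\Bigl(\frac{u_t+v_t}2-a_t\Bigr),\qquad v_{t+1}=\pi\Bigl(\frac{u_t+v_t}2+b_t\Bigr),$$

where

$$a_t=\frac{11+u_t}{\beta\bigl(\epsilon+\sum_{r\le t}(11+u_r)^2\bigr)},\qquad b_t=\frac{2-v_t}{\beta\bigl(\epsilon+\sum_{r\le t}(2-v_r)^2\bigr)}.$$

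Put $\delta_t=1/(10\beta t)$. For $t\ge N$,

$$\delta_t\le\frac1{10},\qquad a_t\le\frac{12}{121\beta t}\le\delta_t,\qquad b_t\ge\frac1{\beta(\epsilon+4t)}\ge2\delta_t.$$

So the agent with the smaller gradient takes the longer step. Let $w_t=\min\{(u_t+v_t)/2,\,4/5\}$. The map $\pi$ is nondecreasing and $\pi(s)\ge s$ for $s\le1$. Hence, for $t\ge N$,

$$u_{t+1}\ge w_t-\delta_t,\qquad v_{t+1}\ge w_t+2\delta_t,\qquad w_{t+1}\ge\min\{w_t+\delta_t/2,\,4/5\}.$$

Since $w_N\ge0$ and $\sum_{t=N}^{2N-1}\delta_t/2\ge1/(40\beta)>4/5$, we have $w_t=4/5$ for $t\ge2N$. Thus $u_t\ge7/10$ for $t>2N$.

The regret of agent 1 in round $t$ is $11u_t+u_t^2/2$, which is always nonnegative and exceeds $7$ for $t>2N$. That of agent 2 is $v_t^2/2-2v_t\ge-2$. Summing proves both inequalities. For fixed $m,M,\widehat L$, the right side of (5) is $O(\ln T)$, so (5) eventually fails.

(ii) By (i), $R_{T,1}(x^*)\ge7N$. Put $K=(M+m)^2/(Mm)$, so that $4\le K\le4M/m$. The first four terms of (5) are

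$$\frac N{576},\qquad288\ln433<1800,\qquad C_1<3,\qquad C_2=\frac{192K}{N}\le K.$$

The last logarithm in (5) is at most $T\widehat L^2/\epsilon=3\widehat L^2$, and $C_3\widehat L^2=331776K^2$. The right side of (5) is therefore at most

$$N+10^6K^2\le N+16\cdot10^6\cdot433N\,\frac{M}{m^2}<2N,$$

where the last step uses (6) and $n^3L^2=1152$. Hence (5) fails.

Finally, for each $t\le T$, the smallest eigenvalue of $H_1(t)$ is $N$ and the largest is at most $N+144T=433N$. These values satisfy (6), because $N\ge10^{13}>10^7\cdot1152\cdot433$. For the same reason, $M=433N$ and $m=(10^7n^3L^2M)^{1/2}\le N$ are admissible. □

**Remark 2.** The argument of [1] breaks down in its Lemma 6. The proof of that lemma, in Appendix B, bounds the entries of the matrix power $P^t$ by $\eta^t$. However, each row of $P^t$ sums to one. In the example above, $P^t=P$ for every $t\ge1$.

### 6.2. Comparison with a Modified Algorithm

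The goal set in [1, equation (5)] is a sublinear total regret $\sum_iR_{T,i}$. By Theorem 2, this requires a different algorithm. It suffices to average by the covariance intersection rule used in [7].

**Algorithm 2.** Take $\epsilon$, $\beta$ and $x_i(1)$ as in Algorithm 1, and let $Q_i(1)=\epsilon I$. In round $t$, with $g_i(t)=\nabla f_{t,i}(x_i(t))$, agent $i$ computes

$$\begin{aligned}
A_i(t)&=Q_i(t)+g_i(t)g_i(t)^\top, & y_i(t)&=x_i(t)-\beta^{-1}A_i(t)^{-1}g_i(t),\\
Q_i(t+1)&=\sum_jp_{ij}A_j(t), & x_i(t+1)&=\arg\min_{x\in\mathcal X}\sum_jp_{ij}\|x-y_j(t)\|^2_{A_j(t)}.
\end{aligned}$$

**Theorem 3.** *Under the assumptions of Section 3.2, Algorithm 2 satisfies, for all $T\ge1$ and $x^*\in\mathcal X$,*

$$\frac1n\sum_{i=1}^nR_{T,i}(x^*)\le\frac{\epsilon D^2\beta}{2}+\frac n{2\beta}\ln\left(\frac{TL^2}{\epsilon}+1\right).$$

The right side consists of the first two terms of (5) and is logarithmic in $T$. The theorem bounds the average of the local regrets, and the agents must now exchange matrices. The proof is in the Appendix.

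## 7. Conclusion and Discussion

Under condition (4), the regret inequality of [1] follows from the Lipschitz condition and the trace estimate (3). The condition can always be met by the choice of $m$, and it cannot be weakened by more than a numerical factor. The inequality gives no sublinear rate, because $M$ grows with the horizon. No other analysis can supply such a rate, since Algorithm 1 has linear regret even on fixed quadratic losses. Matrix-weighted averaging gives logarithmic total regret. For guarantees on each agent's decisions under the losses of the whole network, see [8].

## Appendix

### A. Proof of Theorem 3

Define

$$\Phi_t=\sum_i\|x_i(t)-x^*\|^2_{Q_i(t)},\qquad\Psi_t=\sum_i\ln\det Q_i(t).$$

Fix $t$ and omit it from $x_j,y_j,g_j,A_j,Q_j$. Put $c_j=g_j^\top(x_j-x^*)$ and $s_j=g_j^\top A_j^{-1}g_j$.

We first derive the exp-concavity estimate of [2]. Since $2\beta\le\alpha$, the function $\exp(-2\beta f_{t,j})$ is concave and lies below its tangent plane at $x_j$. Evaluating at $x^*$ and taking logarithms gives

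$$f_{t,j}(x_j)-f_{t,j}(x^*)\le\frac{\ln(1+2\beta c_j)}{2\beta}\le c_j-\frac\beta2c_j^2.\tag{A.1}$$

The last step uses $|2\beta c_j|\le1/4$ and the inequality $\ln(1+u)\le u-u^2/4$ for $|u|\le1/4$.

The point $x_i(t+1)$ minimizes over $\mathcal X$ a nonnegative quadratic with Hessian $2Q_i(t+1)$. Expanding this quadratic at $x_i(t+1)$ and using first-order optimality, we obtain

$$\|x_i(t+1)-x^*\|^2_{Q_i(t+1)}\le\sum_jp_{ij}\|x^*-y_j\|^2_{A_j}.$$

The columns of $P$ sum to one, so

$$\Phi_{t+1}\le\sum_j\|y_j-x^*\|_{A_j}^2=\Phi_t+\sum_j\Bigl(c_j^2-\frac{2c_j}\beta+\frac{s_j}{\beta^2}\Bigr).\tag{A.2}$$

Next, $\det Q_j=\det(A_j-g_jg_j^\top)=(1-s_j)\det A_j$, so (1) gives $s_j\le\ln\det A_j-\ln\det Q_j$. The function $\ln\det$ is concave on positive definite matrices [9, Section 3.1.5]. Hence $\Psi_{t+1}\ge\sum_{i,j}p_{ij}\ln\det A_j=\sum_j\ln\det A_j$, and

$$\sum_js_j\le\Psi_{t+1}-\Psi_t.\tag{A.3}$$

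Combining (A.1)–(A.3) and summing over $t$ yields

$$\sum_jR_{T,j}(x^*)\le\frac\beta2\Phi_1+\frac{\Psi_{T+1}-\Psi_1}{2\beta}.$$

Here $\Phi_1\le n\epsilon D^2$. By induction, $Q_i(T+1)\preceq(\epsilon+TL^2)I$, so $\Psi_{T+1}-\Psi_1\le n^2\ln(TL^2/\epsilon+1)$. Dividing by $n$ finishes the proof. □

## References

[1] X. Chu, "A distributed online Newton step algorithm for multi-agent systems," *Mathematical Problems in Engineering*, vol. 2022, Article ID 1007032, 2022.

[2] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, no. 2–3, pp. 169–192, 2007.

[3] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties," *IEEE Transactions on Knowledge and Data Engineering*, vol. 25, no. 11, pp. 2483–2493, 2013.

[4] S. Hosseini, A. Chapman, and M. Mesbahi, "Online distributed convex optimization on dynamic networks," *IEEE Transactions on Automatic Control*, vol. 61, no. 11, pp. 3545–3550, 2016.

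[5] X. Chen, B. Karimi, W. Zhao, and P. Li, "On the convergence of decentralized adaptive gradient methods," arXiv:2109.03194, 2021.

[6] X. Chen, X. Li, and P. Li, "Toward communication efficient adaptive gradient method," arXiv:2109.05109, 2021.

[7] S. Xie, Y. Zhang, and L. Guo, "Convergence of a distributed least squares," arXiv:1912.11686, 2019.

[8] H. Qiu, M. Zhang, and Y. Wan, "Decentralized online exp-concave optimization," arXiv:2610.25017, 2026.

[9] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, Cambridge, UK, 2004.
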